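# Implementing contracts from rest: the decidable architectures for linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines on which architectures causal, finite-dimensional, linear time-invariant components can be designed algorithmically from assume/guarantee contracts in driving variable form. An architecture is the graph that joins each contract to the components it mentions, and signal dimensions are part of the input. If contracts are to be met from rest and stability is not required, the design problem is decidable exactly when this graph has spectral radius at most two. Below two, a class that includes strings of any length, every solvable problem has a solution of polynomial order, and design over this class is complete for the existential theory of the reals. At two there is a computable order bound, and above two there is none. If contracts are to be met from all initial states, design is undecidable on all but finitely many connected architectures. The results are illustrated by a string of vehicles.

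## I. Introduction

Contract-based design splits the requirements on a large system into local ones, each involving few components [2]. For continuous-time linear systems, Besselink, Johansson and van der Schaft [1] proposed to write such a requirement as a pair of systems in driving variable form. They showed that a given system can be checked against it by linear algebra, and identified interconnected systems as the next step.

However, a designer starts from the contracts and has to find the components. A component usually occurs in several contracts and a contract usually mentions several components, so these choices are coupled. Since the order of the components is unknown, it is not clear that an unsuccessful search can ever be stopped.

We show that the answer depends on one number, the spectral radius $\rho$ of the graph joining contracts to components. Components are causal, finite-dimensional, linear and time-invariant, and their signal dimensions are part of the input. Contracts are arbitrary contracts in the sense of [1]. Unless stated otherwise, they are to be met *from rest*, as in the vehicle example of [1], and stability is not required. The contributions are as follows.

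First, for $\rho<2$, every solvable problem of size $n$ has a solution of total order $O(n^7)$. This holds even if solvability is only known for formal power series. Over these architectures, which include strings of any length, design is complete for the existential theory of the reals.

Second, for $\rho=2$, which includes rings, formal solvability no longer suffices. There is still a computable order bound, and design is decidable.

Third, design is undecidable on every fixed architecture with $\rho>2$, with or without a stability requirement. Three components and two contracts can be enough.

Fourth, if contracts are to be met from all initial states, design is undecidable on all but finitely many connected architectures. The restriction to rest in the positive results therefore cannot simply be dropped.

Related work on linear contracts treats refinement and composition [3], [4], [6] and the construction of an implementation for one contract [5]. For finite-state systems, distributed synthesis is undecidable [7], and the decidable architectures are characterized by information forks [8]. Our classification answers the corresponding question for linear contracts, with a different criterion. In linear control, earlier results cover special cases of simultaneous disturbance decoupling [9], controller constraints that admit a linear reparametrization [10], NP-hardness for static controllers [11], and irrational optimal decentralized controllers [12].

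The proofs use the classification of quiver representations [13], [14] and Denef's undecidability theorems [16]. The closest precursor of the third contribution is Ringel's theorem that every projective variety over an algebraically closed field is a quiver Grassmannian of any wild acyclic quiver [17]. The proof of the polynomial bound was suggested by the desingularization in [18] and the exact sequences for degenerations in [19].

Section II characterizes simulation from rest, and Section III translates design into a problem about subspaces. Section IV contains the main results. An example is given in Section V, followed by conclusions in Section VI.

*Notation.* Let $t=1/s$, where $s$ is the Laplace variable. Write $\mathbb F=\mathbb R(t)$, $\mathbb L=\mathbb R((t))$ and $\mathcal O=\mathbb R[[t]]$. A matrix over $\mathbb L$ is *proper* if its entries lie in $\mathcal O$, and *rational* if they lie in $\mathbb F$. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to real solvability of polynomial equations.

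## II. Simulation from rest

Following [1], consider systems

$$\Sigma:\quad \dot x=Ax+Gd,\qquad w=Cx,\qquad 0=Hx. \tag{1}$$

The consistent subspace $\mathcal V^*$ is the largest subspace $\mathcal V\subset\ker H$ with $A\mathcal V\subset\mathcal V+\operatorname{im}G$. Call $x^+$ a *successor* of $x$ if $x^+\in(Ax+\operatorname{im}G)\cap\mathcal V^*$.

By [1, Lemma 1], a subspace $\mathcal S\subset\mathcal V_1^*\times\mathcal V_2^*$ is a *simulation relation* of $\Sigma_1$ by $\Sigma_2$ exactly when the following holds for all $(x_1,x_2)\in\mathcal S$: we have $C_1x_1=C_2x_2$, and every successor of $x_1$ is related by $\mathcal S$ to a successor of $x_2$. The relation is *full* if it projects onto $\mathcal V_1^*$. The composition $\Sigma_1\otimes\Sigma_2$ is obtained by imposing $w_1=w_2$. A *contract* is a pair $(\mathcal A,\mathcal G)$ of systems (1), called assumptions and guarantees.

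**Definition 1.** A system $\Sigma$ *implements $(\mathcal A,\mathcal G)$ from rest* if there is a simulation relation of $\mathcal A\otimes\Sigma$ by $\mathcal G$. It *fully implements* the contract if the relation can be chosen full.

*Remark 1.* Full implementation is the notion defined in [1]. Implementation from rest is what is established in the example of [1], where fullness fails because a spacing policy cannot hold from initial states that violate it. The name reflects that every simulation relation contains the pair of zero states. ◁

Choose a real matrix $G^\perp$ with kernel $\operatorname{im}G$, and define

$$\Gamma=\begin{bmatrix}H\\ G^\perp(I-tA)\end{bmatrix},\qquad \mathcal T(\Sigma)=\{x\text{ proper}\mid\Gamma x=0\},\qquad \Lambda(\Sigma)=C\,\mathcal T(\Sigma).$$

It is immediate that $\Lambda(\Sigma_1\otimes\Sigma_2)=\Lambda(\Sigma_1)\cap\Lambda(\Sigma_2)$.

**Lemma 1.** *There is a simulation relation of $\Sigma_1$ by $\Sigma_2$ if and only if $\Lambda(\Sigma_1)\subset\Lambda(\Sigma_2)$.*

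*Proof.* If $x=\sum x_kt^k\in\mathcal T(\Sigma)$, the span of its coefficients satisfies the inclusions defining $\mathcal V^*$. Thus $\mathcal T(\Sigma)$ consists of the series in which each $x_k$ is a successor of $x_{k-1}$, with $x_{-1}=0$. Given a simulation relation, matching successors one at a time proves the inclusion.

Conversely, assume the inclusion. Since $\mathcal T(\Sigma_1)$ is a free $\mathcal O$-module, there is an $\mathcal O$-linear map $\theta:\mathcal T(\Sigma_1)\to\mathcal T(\Sigma_2)$ with $C_2\theta=C_1$. Put

$$\mathcal S=\{(x_k,(\theta x)_k)\mid x\in\mathcal T(\Sigma_1),\ k\ge0\}.$$

This is a subspace, because multiplication by powers of $t$ moves any two of its elements to the same index $k$. Related states have equal outputs.

Let $x^+$ be a successor of $x_k$, and continue $x_0,\dots,x_k,x^+$ to some $\tilde x\in\mathcal T(\Sigma_1)$. Then $\tilde x-x\in t^{k+1}\mathcal T(\Sigma_1)$, so $(\theta\tilde x)_k=(\theta x)_k$. Hence $(\theta\tilde x)_{k+1}$ is the required successor. ∎

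In particular, implementation from rest persists when $\mathcal A$ is replaced by any environment that it simulates.

## III. Architectures of contracts

A *component* is a system $\dot\xi=A\xi+Bu$, $y=C\xi+Du$, and its *order* is $\dim\xi$. It takes the form (1), with $w=(u,y)$, when $u$ is made a *free* variable, that is, a state with unconstrained derivative. If $K$ is its transfer matrix, then $\Lambda=\{(u,Ku)\mid u\text{ proper}\}$.

**Definition 2.** An *architecture* $Q$ is a finite bipartite multigraph with component vertices $i$ and contract vertices $j$. An edge $a$, called a *slot*, places a copy of component $i(a)$ in contract $j(a)$. An *instance* on $Q$ specifies the input and output dimensions of each component and, for each $j$, a contract $(\mathcal A_j,\mathcal G_j)$. The external variable of this contract consists of a pair $(u_a,y_a)$ for each of its slots, and possibly further variables $e_j$.

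Wiring and fixed plant dynamics are part of the assumptions. Multiple edges express that identical components are used. Dimension zero is allowed. The *size* $n$ of an instance is the number of vertices and edges, plus the input and output dimensions of all components, plus the state and external dimensions of all contracts.

**Definition 3.** A *solution* is a choice of components such that, for every $j$, the copies in the slots of $j$, placed in parallel with $e_j$ free, implement $(\mathcal A_j,\mathcal G_j)$ from rest. The *design problem on $Q$* asks whether an instance with matrices over $\mathbb Q$ has a solution.

By Lemma 1, components with transfer matrices $K_i$ form a solution exactly when

$$\{w\in\Lambda(\mathcal A_j)\mid y_a=K_{i(a)}u_a\text{ for all slots }a\text{ of }j\}\subset\Lambda(\mathcal G_j) \tag{2}$$

for all $j$. Proper matrices $K_i$ satisfying (2), rational or not, are called a *formal solution*.

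Orient each edge from its contract to its component. A *representation* $M$ of $Q$ over a field consists of finite-dimensional spaces $M_v$ at the vertices and linear maps $M_a:M_{j(a)}\to M_{i(a)}$. A *morphism* is a family of linear maps, one per vertex, that commutes with the edge maps. A *subrepresentation* is a family of subspaces preserved by the edge maps.

An instance defines a representation $M$ over $\mathbb F$. Let $M_i$ be the space of all rational pairs $(u,y)$ of the prescribed dimensions, and let

$$M_j=\{(x^{\mathcal A},x^{\mathcal G})\mid \Gamma^{\mathcal A}x^{\mathcal A}=0,\ \ \Gamma^{\mathcal G}x^{\mathcal G}=0,\ \ C^{\mathcal A}x^{\mathcal A}=C^{\mathcal G}x^{\mathcal G}\}, \tag{3}$$

where the matrices are those of contract $j$. The map $M_a$ reads off $(u_a,y_a)$ from $C^{\mathcal A}x^{\mathcal A}$. Let $\Omega_j(K)$ be the matrix of the equations on $x^{\mathcal A}$ given by $\Gamma^{\mathcal A}x^{\mathcal A}=0$ and by $y_a=K_{i(a)}u_a$ for the slots of $j$.

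A subspace of $\mathbb L^N$ is *proper over* an index set $I$ if it has a proper basis matrix whose rows in $I$ form the identity. Every subspace is proper over some $I$: take a maximal minor of a basis matrix with least order in $t$. Let $I_i$ index the inputs of component $i$. The subspaces that are proper over $I_i$ are then the graphs of proper matrices.

**Lemma 2.** *Proper matrices $K_i$ are a formal solution if and only if there are a subrepresentation $U\subset M\otimes\mathbb L$ and sets $I_j$ of coordinates of $x^{\mathcal A}$ such that*

1. *$U_i$ is the graph of $K_i$ and $U_j$ is proper over $I_j$, for all $i$ and $j$;*
2. *$\dim\ker\Omega_j(K)\le|I_j|$ for all $j$.*

*If the $K_i$ are rational, then $U$ can be chosen over $\mathbb F$.*

*Proof.* Given a formal solution, choose $I_j$ such that $\ker\Omega_j(K)$ is proper over $I_j$. By (2), each column $x^{\mathcal A}$ of the corresponding basis extends to a proper solution $(x^{\mathcal A},x^{\mathcal G})$ of the equations in (3). Let $U_j$ be the span of these extensions. If $K$ is rational, so is the basis. The extensions can then be chosen rational, by the Smith form over $\mathbb F\cap\mathcal O$.

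Conversely, $U_j$ projects injectively into $\ker\Omega_j(K)$ by condition 1, and onto it by condition 2. If $x^{\mathcal A}\in\ker\Omega_j(K)$ is proper, its preimage in $U_j$ has proper coordinates in $I_j$ and is therefore proper. This gives (2). ∎

## IV. Decidability of design

Let $\rho(Q)$ be the spectral radius of the adjacency matrix of $Q$, with edges counted with multiplicity. The connected graphs with $\rho<2$ are the Dynkin diagrams $A_m,D_m,E_6,E_7,E_8$, which include all paths. Those with $\rho=2$ are the extended Dynkin diagrams, which include the cycles and the double edge [21].

**Theorem 3.** *Let $Q$ be an architecture, with solutions understood as in Definition 3.*

1. *If $\rho(Q)<2$, every instance of size $n$ that has a formal solution has a solution of total order $O(n^7)$, with an absolute implied constant.*
2. *If $\rho(Q)=2$, every solvable instance of size $n$ has a solution of total order at most $b(n)$, where $b$ is computable and independent of $Q$. Some instance on $Q$ has a formal solution but no solution.*
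3. *If $\rho(Q)>2$, the design problem on $Q$ is undecidable and there is no computable order bound. This holds even if each $\mathcal A_j$ is a stable plant, strictly proper from component outputs to component inputs, and each $\mathcal G_j$ sets a plant output to zero. It also holds if the components and closed loops are required to be stable.*

*In particular, the design problem on $Q$ is decidable if and only if $\rho(Q)\le2$.*

*Proof.* The two order bounds are proved in Appendices A and B. Undecidability, and the instance in statement 2, are obtained in Appendix C.

It remains to relate order bounds to decidability. Given components can be checked in polynomially many real arithmetic operations and comparisons, by [1, Theorem 6 and Remark 4] with the fullness test omitted. The existence of a solution of given order is therefore expressed by an existential sentence over the reals, of length polynomial in the input length and the order [22]. Such sentences are decidable, so a computable order bound implies decidability. ∎

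The order bounds hold for arbitrary real data and do not depend on the magnitude of the coefficients. The first of them determines the complexity of design on Dynkin architectures.

**Corollary 4.** *If the architecture is part of the input and is restricted to $\rho<2$, the design problem is $\exists\mathbb R$-complete. It is already $\exists\mathbb R$-hard on the class of paths.*

*Proof.* Membership follows from the preceding proof. For hardness, take a system of real equations of the forms $x_a=1$, $x_a=x_b$, $x_a+x_b=x_c$ and $x_ax_b=x_c$, with distinct indices in each equation. Every polynomial system reduces to this form.

For a static map $y=Du$, the implications $u_a=0\Rightarrow y_a=0$ force $D=\operatorname{diag}(x)$. The four types of equation are then expressed by

$$y_a=u_a,\qquad u_a=u_b\Rightarrow y_a=y_b,\qquad u_a=u_b=u_c\Rightarrow y_a+y_b=y_c,$$

$$(u_b=u_c,\ u_a=y_b)\Rightarrow y_a=y_c.$$

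Here subscripts denote coordinates. List all these conditions as $f_j(u,y)=0\Rightarrow g_j(u,y)=0$, with $f_j,g_j$ linear.

Let contract $j$ contain components $j$ and $j+1$, with variables $(u,y)$ and $(u',y')$. It assumes that $u=u'$ and that $f_j(u,y)$ is the integral of a hidden free variable. It guarantees that $y=y'$ and that $g_j(u,y)$ is such an integral. In $\Lambda$, being such an integral means being divisible by $t$. Thus (2) says that $K_j=K_{j+1}$ and that the constant term $D$ of $K_j$ satisfies the $j$th implication. The instance is solvable exactly when the equations are. ∎

The positive results do not carry over to full implementation.

**Theorem 5.** *There is a constant $e_0$ such that, on every connected architecture with at least $e_0$ edges, it is undecidable whether components exist that fully implement all contracts of a given instance.*

*Proof.* See Appendix D. ∎

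## V. Illustrative example

Consider vehicles $1,\dots,m$ behind a leader $0$, with velocities $v_i$ measured relative to a steady motion. Component $i$ is the controlled vehicle, with input $v_{i-1}$ and output $v_i$. Contract $j$ contains vehicles $j$ and $j+1$. It assumes that they are connected in series with $v_{j-1}$ free, and guarantees

$$\big(1+h_1\tfrac{d}{d\tau}\big)\big(1+h_2\tfrac{d}{d\tau}\big)v_{j+1}=v_{j-1},$$

where $\tau$ is time and $h_1,h_2>0$. After integration from rest, this is a spacing policy with respect to the second vehicle ahead. Condition (2) becomes

$$K_{j+1}K_j=\frac{1}{(1+h_1s)(1+h_2s)}.$$

The architecture is a path. One formal solution is $K_i=t/\sqrt{(t+h_1)(t+h_2)}$ for all $i$, so Theorem 3 promises a finite-dimensional solution. Indeed, one can alternate $1/(1+h_1s)$ and $1/(1+h_2s)$, which are constant headway followers as in [1].

Now close the string into a ring, so that $\rho=2$. The formal solution survives. If $m$ is odd, however, $K_{j+2}=K_j$ forces all $K_i$ to be equal, and a rational solution exists only when $h_1=h_2$.

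Small changes of architecture cross the boundary in Theorem 3. Give each vehicle in an open string an individual contract in addition to the pairwise ones. For $m=3$ the graph is $\tilde E_7$, so design is decidable. For $m\ge4$ it properly contains $\tilde E_7$, so no algorithm handles all contracts on it. Design is also undecidable with three components and two contracts if one contract contains two components and the other contains all three, since this graph properly contains a cycle.

## VI. Conclusions

For implementation from rest, the architectures that allow algorithmic design are exactly the disjoint unions of Dynkin and extended Dynkin diagrams. On the former, components of polynomial order suffice.

Three questions are not settled here: whether the order bound at $\rho=2$ can be made polynomial, what remains decidable when stability is required and $\rho\le2$, and which of the finitely many connected architectures outside Theorem 5 are decidable under full implementation.

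## Appendix A. Proof of Theorem 3: the polynomial bound

We use Gabriel's theorem [13], [14]. Over any field, the indecomposable representations of a Dynkin diagram correspond bijectively to its positive roots and are defined over the prime field. In particular, there are at most $2n^2$ of them, and each has dimension at most $6$ at every vertex.

Let $K$ be a formal solution, with $U$ and $I_v$ as in Lemma 2. We describe $U$ by a power series with values in a real *linear* space of polynomial dimension, and then truncate that series.

*1) Real coordinates.* There are a real representation $M^0$ and an isomorphism $T:M^0\otimes\mathbb F\to M$. Write $T_v$ in the ambient coordinates of $M_v$. By (3), the morphisms $M^0\otimes\mathbb F\to M$ are the solutions of a linear system in at most $n^2$ unknowns, with coefficients of degree at most one in $t$. Cramer's rule gives a polynomial basis of degree at most $n^2$. A generic real combination of this basis is an isomorphism, and we take it as $T$.

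A nonzero maximal minor of $T_v$ has degree at most $n^3$. Hence $T_v$ has a left inverse $T_v^+$ such that $t^{n^3}T_v^+$ is proper.

*2) A linear description.* The quotient

$$W=(M^0\otimes\mathcal O)\big/\big(T^{-1}U\cap(M^0\otimes\mathcal O)\big)$$

is a representation by free $\mathcal O$-modules. For each real indecomposable $X$, the module of morphisms $X\otimes\mathcal O\to W$ is free of rank at most $6n$. Choose a basis for each such module, and let $N'$ be the direct sum containing one copy of $X$ for each basis element.

Put $N=M^0\oplus N'$, so that $\dim N_v=O(n^3)$. The quotient map and the chosen bases define a surjection $\pi:N\otimes\mathcal O\to W$. Every real representation $Y$ is a sum of indecomposables, so every morphism $Y\otimes\mathcal O\to W$ factors through $\pi$.

Apply this to $Y=\ker(\pi\bmod t)$, with inclusion $\iota:Y\to N$. The morphism $\pi\iota$ is divisible by $t$, so $\pi\iota=t\pi g$ for some morphism $g$. Then

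$$f=\iota-tg\in\operatorname{Hom}(Y,N)\otimes\mathcal O$$

satisfies $\pi f=0$. It is injective modulo $t$, so comparing dimensions gives $\operatorname{im}f=\ker\pi$ over $\mathbb L$. Writing $f=(f^1,f^2)$ according to $N=M^0\oplus N'$, we obtain

$$T^{-1}U=f^1(\ker f^2).$$

Since $\pi$ is already surjective on $M^0\otimes\mathcal O$, each $\iota_v^2$ is surjective. Choose a real right inverse $J_v$ of $\iota_v^2$ and a real basis matrix $B_v$ of its kernel. For any $h\in\operatorname{Hom}(Y,N)\otimes\mathcal O$ with $h\equiv\iota\bmod t$, define

$$\Psi_v(h)=h_v^1\big(I-J_v(h_v^2J_v)^{-1}h_v^2\big)B_v. \tag{4}$$

This matrix is proper, and its reduction $\iota_v^1B_v$ modulo $t$ has independent columns. Its columns form a basis of $h_v^1(\ker h_v^2)$. As $h$ is a morphism, the spaces $U_v(h)=\operatorname{im}T_v\Psi_v(h)$ form a subrepresentation, and $U(f)=U$.

*3) Truncation.* Put $k=n^3+1$. Let $\bar f$ be the part of $f$ of degree below $k$, and consider $h=\bar f+t^ke$ with $e\in\operatorname{Hom}(Y,N)\otimes\mathcal O$.

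Let $\Phi_v$ be the proper basis of $U_v$ with the identity in rows $I_v$, and write $\Phi_v=T_v\Psi_v(f)S_v$. Since $\Psi_v(f)$ has a proper left inverse, $t^{n^3}S_v$ is proper. By (4), $\Psi_v(h)\equiv\Psi_v(f)\bmod t^k$. Therefore

$$T_v\Psi_v(h)S_v\equiv\Phi_v\pmod t.$$

Thus $U_v(h)$ is proper over $I_v$ for every $e$. In particular, $U_i(h)$ is the graph of a proper matrix $K_i(h)$.

For each $j$, choose a nonzero minor of $\Omega_j(K)$ that witnesses condition 2 of Lemma 2. The product of the same minors of $\Omega_j(K(h))$ is a rational function over $\mathbb F$ of the coordinates of $e$. It is defined for all proper $e$ and is nonzero when $h=f$. It is therefore nonzero at some real $e$. For this $e$, the matrices $K_i(h)$ are rational and form a solution by Lemma 2.

*4) Order.* Now $h$ is polynomial of degree at most $k$. By (4), the graph of $K_i(h)$ has the polynomial basis matrix $\det(h_i^2J_i)\,T_i\Psi_i(h)$, of degree $O(n^6)$. The McMillan degree of $K_i(h)$ is at most the sum of the column degrees. There are at most $n$ columns over all components, so minimal realizations have total order $O(n^7)$. ∎

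## Appendix B. Proof of Theorem 3: the computable bound

An instance splits over the connected parts of $Q$. By Appendix A, we may assume that $Q$ is an extended Dynkin diagram. Below, *bounded* means bounded by a computable function of $n$.

We use the classification of its representations [14], summarized in [15, Section 1], in the following form. There are real spaces $E_v$ of dimension at most $6$ and real maps $E_a^0,E_a^1$ such that every representation over $\mathbb F$ is isomorphic to

$$(U^0\otimes\mathbb F)\oplus E(Z). \tag{5}$$

Here $U^0$ is a real representation, $Z\in\mathbb F^{r\times r}$ for some $r\ge0$, and $E(Z)$ has spaces $E_v\otimes\mathbb F^r$ and maps $E_a^0\otimes I+E_a^1\otimes Z$. The representation $E(Z)$ is the image of the pencil $(I,Z)$ under the standard embedding of Kronecker modules. All indecomposables not obtained in this way are defined over the prime field.

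*1) A polynomial parametrization.* Take a solution, and let $U$ be a subrepresentation over $\mathbb F$ as in Lemma 2. Decompose it as in (5).

Arrange the entries of a prospective morphism $E(Z)\to M$ in a matrix $Y$, with one column for each basis vector of $\mathbb F^r$. The conditions for a morphism take the form

$$L_0Y+L_1YZ=0,$$

where $L_0,L_1$ are independent of $r$ and $Z$ and have degree at most one in $t$. For a polynomial matrix $P(z)=\sum P_kz^k$, write $P[Y]=\sum P_kYZ^k$. Then $(PP')[Y]=P[P'[Y]]$.

Let $\chi(z)$ be a nonzero minor of $L=L_0+zL_1$ of largest size, with $\chi=1$ if $L=0$. Padding the adjugate of that submatrix with zeros gives a polynomial matrix $L'$ with $LL'L=\chi L$. Put $P=\chi I-L'L$. Since $LP=0$, the matrix $P[\Xi]$ defines a morphism for every $\Xi$ and every $Z$. If $\chi(Z)$ is invertible, every morphism $Y$ has this form, because $Y=P[Y\chi(Z)^{-1}]$.

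Up to similarity, write $Z=Z_0\oplus Z_1$, with $\chi(Z_0)$ nilpotent, $\chi(Z_1)$ invertible, and $Z_0$ in rational canonical form. The invariant factors of $Z_0$ divide $\chi^r$, so its entries have bounded degree in $t$ by Gauss's lemma. The space of morphisms $(U^0\otimes\mathbb F)\oplus E(Z_0)\to M$ therefore has a polynomial basis of bounded degree.

Let the variables $\xi$ consist of the coordinates in this basis, the entries of $Z_1$, and the entries of the matrix $\Xi$ for $E(Z_1)$. We obtain real polynomial matrices $\Phi_v(t,\xi)$, of bounded degree and in a bounded number of variables. For every value of $\xi$, their images form a subrepresentation of $M$. For one value, they are bases of the $U_v$.

At that value, the determinant of the rows $I_v$ of $\Phi_v$ is nonzero, the basis normalized by these rows is proper, and a suitable minor of each $\Omega_j(K)$ is nonzero. These are boundedly many conditions of the form

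$$g_l(t,\xi)\ne0,\qquad f_l(t,\xi)/g_l(t,\xi)\in\mathcal O, \tag{6}$$

with real polynomials $f_l,g_l$ of bounded degree. By Lemma 2, every rational $\xi$ satisfying (6) gives a solution.

*2) A point of bounded degree.* It remains to show that a solvable system (6) has a solution in Laurent polynomials of bounded degree. We use a compactness argument in the manner of [24].

Fix the number of variables, the number of conditions and the degree, and regard the coefficients $c$ of (6) as parameters. Let $\mathsf T$ be the recursively axiomatized theory of the following structures: a henselian valued field $L$ whose value group is elementarily equivalent to $\mathbb Z$, an element $t$ of least positive value, and a real closed subfield $R$ of the valuation ring that maps onto the residue field.

The Ax–Kochen–Ershov theorem [23] states that an extension of henselian valued fields of residue characteristic zero is elementary if the extensions of residue fields and value groups are elementary. In any model of $\mathsf T$, it applies to the henselization $R(t)^h\subset L$. Hence, if $c$ lies in $R$ and (6) is solvable in $L$, it is solvable in $R(t)^h$. Its solution set is open and $R[t,t^{-1}]$ is dense in $R(t)^h$, so it has a Laurent polynomial solution.

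For each fixed $b$, the existence of a solution with exponents between $-b$ and $b$ is a first-order property of $c$. By compactness, there is a $b$ for which $\mathsf T$ proves that, for all $c$ in $R$, solvability of (6) implies this property. Such a $b$ can be found by enumerating proofs. Applying the result to the model $\mathbb R((t))$ gives $\xi$ of bounded degree, and hence components of bounded order. ∎

## Appendix C. Proof of Theorem 3: the negative statements

Put $m=1$ if $\rho(Q)=2$ and $m=2$ if $\rho(Q)>2$. We show that instances on $Q$ can express $m$ simultaneous Riccati equations.

*1) A representation with only scalar endomorphisms.* This step is a dimension count due to Kac [20]. Define

$$q(\alpha)=\sum_v\alpha_v^2-\sum_a\alpha_{j(a)}\alpha_{i(a)}.$$

There is a nonzero vector $\alpha$ of nonnegative integers with $q(\alpha)\le1-m$. For $\rho>2$, approximate and scale a Perron vector. For $\rho=2$, scale the Perron vector of a connected part with spectral radius two. Choose such an $\alpha$ with least sum.

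Let $h$ be the least dimension of the endomorphism space of a complex representation $B$ with dimensions $\alpha$, and suppose $h\ge2$. The pairs $(B,\varphi)$, where $B$ attains this minimum and $\varphi$ is a nonscalar endomorphism, form a variety of dimension $\sum_a\alpha_{j(a)}\alpha_{i(a)}+h$.

Partition this variety by the Jordan type of $\varphi$. For a type with $e$ distinct eigenvalues $\lambda$, put

$$\alpha_v^{\lambda,k}=\dim\ker(\varphi_v-\lambda)^k-\dim\ker(\varphi_v-\lambda)^{k-1}.$$

The maps intertwining $\varphi_v$ and $\varphi_{v'}$ form a space of dimension $\sum_{\lambda,k}\alpha_v^{\lambda,k}\alpha_{v'}^{\lambda,k}$. Counting first $\varphi$ and then $B$ shows that the pairs of this type have dimension at most

$$e+\sum_v\alpha_v^2-\sum_{\lambda,k}q(\alpha^{\lambda,k}).$$

Also $e\le h$, since the spectral projections are independent endomorphisms. For some type, therefore,

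$$\sum_{\lambda,k}q(\alpha^{\lambda,k})\le q(\alpha)\le1-m.$$

As $\varphi$ is not scalar, each nonzero $\alpha^{\lambda,k}$ has smaller sum than $\alpha$. It thus satisfies $q(\alpha^{\lambda,k})\ge2-m\ge0$, a contradiction. Hence $h=1$. This is a Zariski open condition, so it is attained by some $B$ with matrices over $\mathbb Q$.

The linear map $\delta(K)_a=K_{i(a)}B_a-B_aK_{j(a)}$, defined on families $K_v\in\operatorname{End}B_v$, has the scalars as its kernel. Its cokernel has dimension $1-q(\alpha)\ge m$. Choose $\varepsilon_1,\dots,\varepsilon_m$ over $\mathbb Q$ that are independent modulo $\operatorname{im}\delta$.

Let $B^j$ and $\varepsilon_l^j$ denote the matrices stacked over the slots of $j$. Each $B^j$ is injective. Otherwise a rank-one map of $B_j$ into its kernel, extended by zero, would be an endomorphism. It would be scalar, forcing total dimension one and $q(\alpha)=1$.

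Choose left inverses $L_j$ over $\mathbb Q$. Replacing $\varepsilon_l^j$ by $\varepsilon_l^j-B^jL_j\varepsilon_l^j$ changes $\varepsilon_l$ by an element of $\operatorname{im}\delta$. We may therefore assume $L_j\varepsilon_l^j=0$.

*2) Contracts for Riccati equations.* Put $\sigma=1/(s+1)=t/(1+t)$. For an unknown $r\times p$ matrix $X$, consider

$$\mathcal R_l(X)=XZ_l^{11}+XZ_l^{12}X-Z_l^{21}-Z_l^{22}X=0,\qquad l=1,\dots,m, \tag{7}$$

with coefficient matrices over $\mathbb Q[\sigma]$.

Give component $i$ the input space $B_i\otimes\mathbb R^p$ and the output space $B_i\otimes\mathbb R^r$. Let $u,y$ be stacked over the slots of $j$. The assumptions $\mathcal A_j$ have free variables $v,y$, external variables $(u,y,z)$, and equations

$$\begin{aligned}
\eta&=(L_j\otimes I)y,\\
u&=(B^j\otimes I)v+\sigma\sum_l\big[(\varepsilon_l^j\otimes Z_l^{11})v+(\varepsilon_l^j\otimes Z_l^{12})\eta\big],\\
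z&=y-(B^j\otimes I)\eta-\sigma\sum_l\big[(\varepsilon_l^j\otimes Z_l^{21})v+(\varepsilon_l^j\otimes Z_l^{22})\eta\big].
\end{aligned}$$

This is a stable plant, strictly proper from $y$ to $u$, and it has a realization over $\mathbb Q$. The guarantees impose $z=0$ and leave $u,y$ free. We claim that the formal solutions are exactly the families $K_i=I\otimes X$, where $X$ is a proper solution of (7).

For proper $K_i$, each loop gain is divisible by $t$. The loop thus has a unique proper response to every proper $v$, and $\eta=K_jv$ for some proper matrix $K_j$. The guarantees say that the resulting family $K$, now indexed by all vertices, satisfies

$$\delta(K)+\sigma\Theta(K)=0. \tag{8}$$

Here $\delta$ acts on the first tensor factor and, for a slot $a$ from $j$ to $i$,

$$\Theta(K)_a=\sum_l\big[K_i(\varepsilon_{l,a}\otimes Z_l^{11})+K_i(\varepsilon_{l,a}\otimes Z_l^{12})K_j-\varepsilon_{l,a}\otimes Z_l^{21}-(\varepsilon_{l,a}\otimes Z_l^{22})K_j\big].$$

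Note that $\Theta(I\otimes X)=\sum_l\varepsilon_l\otimes\mathcal R_l(X)$.

Fix a real complement of $\ker\delta$ and decompose $K=I\otimes X+K^\perp$ accordingly. Choose a real linear map $\Pi$ that inverts $\delta$ on this complement and annihilates every $\varepsilon_l$. Applying it to (8) gives

$$K^\perp=-\sigma\,\Pi\big(\Theta(I\otimes X+K^\perp)-\Theta(I\otimes X)\big).$$

If $t^k$ divides $K^\perp$, then $t^{k+1}$ divides the right-hand side. Hence $K^\perp=0$, and (8) reduces to (7).

Conversely, let $K_i=I\otimes X$. Since $(L_j\otimes I)u=v$, we have $\eta=(I\otimes X)v$, so (7) gives $z=0$. This proves the claim. Some $B_i$ is nonzero, so the $K_i$ are rational exactly when $X$ is.

The loop gain for these components is $\sigma\sum_l\varepsilon_l^jL_j\otimes XZ_l^{12}$, whose square is zero. A stable $X$ therefore gives stable components and internally stable loops.

For $m=1$, take (7) to be $X^2=1+\sigma$. It has a solution in $\mathcal O$ and none in $\mathbb F=\mathbb R(\sigma)$. This completes statement 2.

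*3) Two Riccati equations express every polynomial system.* By naming intermediate products, any polynomial system over $\mathbb Q[\sigma]$ can be written as

$$\ell_k(x)\ell_k'(x)=\ell_k''(x),\qquad k=1,\dots,\mu, \tag{9}$$

with affine forms in a column $x$ of $N$ unknowns. Let the first equation in (7) be

$$X\operatorname{diag}(0,1,\dots,2\mu)=\operatorname{diag}(0_{N\times N},1,\dots,2\mu)X.$$

It says that $X$ is block diagonal, with a column $X_0=x$ and scalars $X_1,\dots,X_{2\mu}$. Block $(a,b)$ of the second equation then reads

$$X_aZ^{11}_{ab}+X_aZ^{12}_{ab}X_b=Z^{21}_{ab}+Z^{22}_{ab}X_b,$$

and its coefficients occur in no other block. Use blocks $(k,0)$, $(\mu+k,k)$ and $(\mu+k,0)$ to impose, respectively,

$$X_k=\ell_k(x),\qquad X_{\mu+k}=X_k,\qquad X_{\mu+k}\ell_k'(x)=\ell_k''(x).$$

Set all other coefficients to zero. The solutions of (7) and (9) now correspond, and the correspondence preserves properness, rationality and stability.

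*4) Undecidability.* Denef [16] proved that no algorithm decides whether a polynomial $P$ over $\mathbb Z[\sigma]$ has a zero in $\mathbb R(\sigma)$. Let $P^h(a,b)$ be its homogenization, and consider

$$P^h(a,b)=0,\qquad bc=w^2-(1+\sigma). \tag{10}$$

The second equation is a known device for expressing $b\ne0$, compare [25]. Since $1+\sigma$ is not a square in $\mathbb R(\sigma)$, a rational solution of (10) gives a zero $a/b$ of $P$.

Conversely, write a zero of $P$ as $a/b$, with $b$ and the entries of $a$ in $\mathbb R[\sigma]$. A rational function is proper and stable exactly when it has no pole in the disc $|\sigma-\tfrac12|\le\tfrac12$. The function $\sqrt{1+\sigma}$ is holomorphic near this disc and real at its real points. Hermite interpolation at the zeros of $b$ in the disc gives $w\in\mathbb R[\sigma]$ such that $c=(w^2-1-\sigma)/b$ has no pole there. So (10) has a proper stable solution.

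Apply steps 2 and 3 to (10). If $P$ has no zero, the resulting instance on $Q$ has no solution. If $P$ has a zero, the instance has a solution with stable components and stable loops. ∎

## Appendix D. Proof of Theorem 5

*1) Equations of fixed size.* By Matiyasevich's theorem [26], there is an integer polynomial $P(a,z_1,\dots,z_\nu)$ for which the existence of an integer zero $z$, given the integer $a$, is undecidable. By [16], the values $Y(1)$ taken by solutions of $X^2-(s^2-1)Y^2=1$ in $\mathbb R[s]$ are exactly the integers.

Thus $P(a,\cdot)$ has an integer zero exactly when $\nu$ such equations, together with $P(a,Y_1,\dots,Y_\nu)=(s-1)V$, are solvable in $\mathbb R[s]$. Solvability of (9) in $\mathbb R[s]$, with coefficients in $\mathbb Z[s]$, is therefore undecidable for some fixed $N$ and $\mu$. Put $\kappa=1+3N+\mu$ and $e_0=2\kappa$.

*2) Unimodularity conditions.* Let $S$ be an unknown polynomial matrix with two columns and row blocks $S^u,S^0,S^1,S^2$ of heights $2,2,N,N$. We construct $\kappa$ polynomial matrices $R_k$ with two rows, none involving $S^u$, such that (9) is solvable exactly when some $S$ makes every $R_kS$ unimodular.

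The first matrix selects $S^0$. After multiplying $S$ on the right by a unimodular matrix, we may assume $S^0=I$.

Let $r$ be a prescribed combination of rows of $S$, and let $c\in\mathbb Q^2$ be nonzero. Choose a constant row $r_0$ with $r_0c=1$. The matrix with rows $(c_2,-c_1)$ and $r_0+sr$ has determinant $1+s\,rc$, so it is unimodular exactly when $rc=0$.

Apply this to each row of $S^1$ with $c=(0,1)^{\mathrm T}$, to each row of $S^2$ with $c=(1,0)^{\mathrm T}$, and to each row of $S^1+S^2$ with $c=(1,-1)^{\mathrm T}$. These $3N$ conditions say that $S^1=[\,x\ \ 0\,]$ and $S^2=[\,0\ \ x\,]$ for some polynomial column $x$. Any $2\times2$ matrix of affine forms in $x$ can now be written as $RS$. Finally,

$$\begin{bmatrix}s\ell_k(x)&s\ell_k''(x)-1\\1&\ell_k'(x)\end{bmatrix}$$

is unimodular exactly when the $k$th equation of (9) holds.

*3) The contracts.* Give every component two inputs, corresponding to $S^u$, and $2+2N$ outputs. Below, polynomial matrices act on signals as differential operators.

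A contract with $d\ge2$ slots and variables $w_1,\dots,w_d$ assumes $d-1$ equations $R(w_l-w_{l+1})=0$ and guarantees $w_1=\dots=w_d$. A contract with one slot assumes $Rw_1=0$ and guarantees $w_1=0$. Each assumed equation has its own matrix $R$. There are at least $e_0/2=\kappa$ such equations, so we can choose these matrices among the $R_k$ and use each $R_k$ at least once.

The assumptions take the form (1) with enough derivatives as states. The guarantees take this form with the external variable as a free state subject to the stated constraints. For such guarantees, a full simulation relation exists exactly when the output of every consistent state satisfies the constraints, since the graph of the output map is then such a relation. Every consistent state starts a smooth trajectory. Hence full implementation means that all smooth trajectories of the components that satisfy the assumptions also satisfy the guarantees.

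We use a standard fact [27]. Suppose the columns of a polynomial matrix $S$ span the graph of a transfer matrix and are independent at every $s\in\mathbb C$. Then the signals $S\zeta$, with $\zeta$ smooth, are external trajectories of every realization. For a minimal realization, they are all its smooth external trajectories.

Suppose (9) is solvable. Take $S$ as in step 2, with $S^0=I$, and let $S^u$ be a sufficiently high power of $s$ times $I$. Then $S$ spans the graph of a proper transfer matrix. Use a minimal realization of it for every component. Each assumed equation has the form $R_kS\zeta=0$, which forces $\zeta=0$. All guarantees follow.

Conversely, suppose all contracts are fully implemented. In a contract with $d\ge2$ slots, the rational vectors that lie in the graphs of the components and satisfy the assumptions form a space of dimension at least $2d-2(d-1)=2$. Multiplied by a high power of $t$, they lie in the left-hand side of (2). By Lemma 1 they satisfy $w_1=\dots=w_d$, so the $d$ graphs coincide. By connectedness, all components have the same graph. Let $S$ span it, with independent columns at every $s\in\mathbb C$.

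If $\det(R_kS)$ vanished at some $\lambda\in\mathbb C$, there would be a nonzero real exponential trajectory $w=S\zeta$ with $R_kw=0$. Suppose $R_k$ occurs in the $l$th equation of a contract. Putting $w$ in the first $l$ slots and zero in any remaining slots satisfies the assumptions and violates the guarantees. Hence all $R_kS$ are unimodular, and (9) is solvable. ∎
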